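# Exact asymptotics in the number of switches for generic optimal switching problems with simultaneous multiple switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki (2025) computes the value $v_n$ of an infinite horizon switching problem with at most $n$ switches by solving new free boundary problems for each $n$. We determine how $v_n$ approaches the unrestricted value $v$. The state is a uniformly elliptic diffusion in any dimension. The regime graph is strongly connected, the costs are positive constants, and cheapest routes with the same endpoints have the same length. Far from the origin the dynamics are common to all regimes and one regime dominates.

Under a stability condition we prove that, at a point of the continuation region, either $v-v_n$ decays faster than every exponential, or it is asymptotic to $n^k\rho^n$ times a positive periodic sequence. Here $\rho$ is an eigenvalue of the operator that follows the optimal strategy from one switch to the next. The condition holds for almost every small random perturbation of the rewards. For ordered positions with common dynamics it holds for almost every pair of buying and selling costs. A smooth example shows that it cannot be dropped. The proof uses no regularity of the free boundaries. For the pair-trading model of Suzuki (2025) and almost every transaction cost, we obtain $\rho$ in terms of Hermite functions.

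## 1 Introduction

Iterated optimal stopping was introduced by Bensoussan and Lions to construct solutions of quasi-variational inequalities (see Bensoussan and Lions (1984)). In optimal switching, its $n$th iterate $v_n$ is the value when at most $n$ switches are allowed, and $v_n$ increases to the unrestricted value $v$. The scheme underlies the existence theory of Djehiche, Hamadène and Popier (2009) and El Asri (2010), the numerical method of Carmona and Ludkovski (2008), and the one-dimensional analysis of Bayraktar and Egami (2010).

In finance the iterates matter in their own right, since the number of trades may be limited. Suzuki (2016, 2021) studies pair trading under such a limit. Suzuki (2025) constructs each $v_n$ from piecewise classical solutions, allowing simultaneous switches, and computes it up to $n=5$. This raises the question of what the remaining switches are worth, that is, of the size of
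$$e_n=v-v_n .$$

The general results known to us are upper bounds. Hanouzet and Joly (1978) proved a geometric bound for impulse control, and Reisinger and Zhang (2019) prove one for discretized switching systems. Hamadène and Jeanblanc (2007) give a bound of order $1/n$ on a finite horizon. Akian, Gaubert and Nussbaum (2016) bound the rate of a nonexpansive iteration by the spectral radius of its semidifferential.

There is a natural candidate for the true order. Let $\tau_n$ be the time of the $n$th switch of the unrestricted optimal strategy, let $\delta$ be the discount rate, and put
$$q_n(x)=\mathbb E_x[e^{-\delta\tau_n}].$$
Stopping that strategy after $n$ switches gives $e_n\le Cq_{n+1}$. A matching lower bound must show that saving switches in advance gains only a constant factor. This requires a linearization of the obstacle problem with a summable error.

The directional derivative of Mignot (1976) comes with no error bound. Regularity theory does not supply one in general. Free boundaries can be highly singular even for smooth data (Schaeffer (1977)), and the generic regularity theorem of Figalli, Ros-Oton and Serra (2020) concerns a single obstacle problem. With simultaneous switches, the free boundaries of successive regimes may also cross or coincide.

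We obtain the linearization from a different property: nearly optimal strategies have nearly the same occupation measure (Assumption 3.1). Under this condition and Assumptions 2.1–2.3, Theorem 3.1 shows that at a point $x$ of the continuation region either $q_n(x)$ and $e_n(x)$ both decay faster than every exponential, or
$$q_n(x)\asymp n^k\rho^n,\qquad e_n(x)=\rho^n\,\Pi_{n\bmod p}(n)+O(\rho_1^n),\qquad \rho_1<\rho<1 .$$
Here $\Pi_0,\dots,\Pi_{p-1}$ are polynomials of degree $k$ with positive leading coefficients. Theorem 4.1 shows that the condition is generic in every dimension.

Generic uniqueness of optimal measures by perturbation of the running cost is an idea of Mañé (1996). Generic quadratic growth is familiar in convex optimization (see Bolte, Daniilidis and Lewis (2011)). The main new step is to recover the *number* of switches from the occupation measure. A resolvent identity gives the law of the regime after a short time, and over a short time the first and last regimes determine the number of switches.

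Section 2 gives the assumptions and studies the switching operator. Section 3 proves the expansion and derives one for the free boundaries in dimension one. Section 4 proves genericity and gives the counterexample. Section 5 treats pair trading, and Section 6 concludes.

## 2 Assumptions for the Switching Problem

### 2.1 Properties of the Value Functions

Let $\mathbb I$ be a set of $D\ge2$ regimes. From $i$ one may switch to $j\in\mathcal A(i)\subset\mathbb I\setminus\{i\}$ at cost $K_{ij}$. A strategy $\alpha$ consists of stopping times $0\le\tau_1\le\tau_2\le\dots\le\infty$ tending to infinity, and regimes $i_k\in\mathcal A(i_{k-1})$ known at $\tau_k$. Equal times represent simultaneous switches.

Put $N_t=\#\{k:\tau_k\le t\}$, $\xi_t=i_{N_t}$ and $X_t=(Z_t,\xi_t)$, where
$$dZ_t=b(X_t)\,dt+\sigma(X_t)\,dW_t\quad\text{in }\mathbb R^d .$$
The generator in regime $i$ is $\mathcal L_i$. For $\delta>0$ and an initial state $x=(z,i_0)$, let
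$$J(x,\alpha)=\mathbb E_x\Big[\int_0^\infty e^{-\delta t}f(X_t)\,dt-\sum_k e^{-\delta\tau_k}K_{i_{k-1}i_k}\Big].$$
Then $v$ is the supremum of $J$ over all strategies, and $v_n$ is the supremum over those with $\tau_{n+1}=\infty$. The *regret* is $\mathcal R(x,\alpha)=v(x)-J(x,\alpha)$. Constants $C$ may change from line to line, and $\asymp$ denotes two-sided bounds for large $n$.

The next three assumptions are in force throughout.

**Assumption 2.1 (Coefficients).** In each regime, $b$ and $\sigma$ are Lipschitz, $\sigma\sigma^{\mathsf T}$ is bounded and uniformly positive definite, and $b\cdot z\le C(1+|z|)$. The reward $f$ is continuous and has polynomial growth. ◀

**Assumption 2.2 (Routes).** All $K_{ij}$ are positive, and every regime can be reached from every other. All cheapest routes from $i$ to $j$ have the same number $\ell(i,j)$ of switches. Their cost is denoted by $c(i,j)$, with $c(i,i)=\ell(i,i)=0$. ◀

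The condition on the number of switches is automatic for a common cost $K$, and under the strict triangle inequality.

**Assumption 2.3 (Dominant regime at infinity).** Outside some ball, $b$ and $\sigma$ do not depend on the regime, and there is a locally constant regime $o(z)$ such that
$$f(z,o(z))-\max_{i\ne o(z)}f(z,i)\to\infty\qquad(|z|\to\infty).\quad ◀$$

Define the slacks and the continuation and switching regions by
$$\gamma_{ij}=v(\cdot,i)-v(\cdot,j)+K_{ij}\ge0,\qquad \mathcal C^i=\Big\{\min_{j\in\mathcal A(i)}\gamma_{ij}>0\Big\},\qquad \mathcal S^i=\mathbb R^d\setminus\mathcal C^i .$$
Let $\alpha^*$ be the feedback rule which, in regime $i$, waits until $Z\in\mathcal S^i$ and then switches to the first $j$ with $\gamma_{ij}(Z)=0$.

**Lemma 2.1 (Dynamic programming: see Pham (2009, Chapter 5) and El Asri (2010)).** The functions $v_n$ and $v$ are continuous, $v_n\uparrow v$ locally uniformly, and $\alpha^*$ is optimal. For every strategy and stopping time $T$, the expected gain up to $T$ plus $\mathbb E_x[e^{-\delta T}v(X_T)]$ is at most $v(x)$, with equality for optimal strategies. Moreover,
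$$\mathbb E_x\sum_k e^{-\delta\tau_k}\gamma_{i_{k-1}i_k}(Z_{\tau_k})\le\mathcal R(x,\alpha).\tag{1}$$
◀

The integrability needed for these standard facts holds because the moments of $\sup_{s\le t}|Z_s|$ grow polynomially in $t$, uniformly over strategies. We also use dynamic programming, and the existence of optimal feedback rules, when the number of remaining switches is included in the regime.

By Menozzi, Pesce and Zhang (2021, Theorem 1.2), the diffusion in each fixed regime has a density satisfying
$$p_t(z,y)\le Ct^{-d/2},\qquad \int|\nabla_zp_t(z,y)|\,dy\le Ct^{-1/2}\qquad(0<t\le1).\tag{2}$$

**Lemma 2.2 (Behavior at infinity).** There is $r_0$ such that $v(z,i)=v(z,o(z))-c(i,o(z))$ for $|z|\ge r_0$. The same $r_0$ works when $f$ is changed by a continuous function bounded by $1$. ◀

*Proof.* Let $\bar c=\max c(i,j)$, so that $|v(\cdot,i)-v(\cdot,j)|\le\bar c$. For large $|z|$, let $O$ be the ball of radius $|z|/2$ about $z$, and let $\Delta$ be the least reward advantage of $o=o(z)$ on $O$. Run $\alpha^*$ from $(z,i)$ until the time $T$ at which $\xi=o$ or $Z$ leaves $O$. The discounted costs paid are at least $e^{-\delta T}c(i,\xi_T)$. Comparison with holding $o$ until $T$ gives
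$$0\le v(z,i)-v(z,o)+c(i,o)\le\mathbb E\Big[(\delta\bar c-\Delta)\int_0^Te^{-\delta t}dt+2\bar c\,e^{-\delta T}\mathbf 1_{\{Z_T\in\partial O\}}\Big].$$
Dynkin's formula for $y\mapsto4|y-z|^2/|z|^2$ bounds the last term by $C\,\mathbb E\int_0^Te^{-\delta t}dt$, with $C$ independent of $z$ and $f$. Hence the right side is nonpositive when $\Delta$ is large. ∎

Thus on $\{|z|\ge r_0\}$ the slacks are locally constant, and $o(z)$ is the only regime that continues.

Fix a closed ball $B$ about the origin whose radius is any integer at least $r_0+2$. Let $E=B\times\mathbb I$, and let $m$ be the uniform probability on $E$. Started in $E$, the rule $\alpha^*$ switches only in $B$. Fix a continuous $\chi:\mathbb R^d\to[0,1]$, supported in $B$ and equal to $1$ on $\{|z|\le r_0+1\}$, and define the clock
$$A_t=\int_0^t\chi(Z_s)\,ds .$$

### 2.2 Simultaneous Switchings over a Short Time

Among the routes of at most $D$ switches that are not cheapest, let $c_0>0$ be the smallest excess cost. Put
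$$\theta=\inf\Big\{t:\max_{i,j}|\gamma_{ij}(Z_t)-\gamma_{ij}(Z_0)|\ge \frac{c_0}{2D}\Big\}.$$

**Lemma 2.3 (Counting switches from the endpoints).** Let $x=(z,i)\in E$ and let $\alpha$ be any strategy.

(i) If $t<\theta$ and $N_t\ne\ell(i,\xi_t)$, then $\sum_{\tau_k\le t}\gamma_{i_{k-1}i_k}(Z_{\tau_k})\ge c_0/2$. In particular, under $\alpha^*$ we have $N_t=\ell(i,\xi_t)$ for $t<\theta$, and $\tau_D\ge\theta$.

(ii) Uniformly in $x$, $\alpha$ and $\lambda>0$,
$$\mathbb E_x[e^{-\lambda A_\theta};\theta<\infty]\le\varepsilon(\lambda):=C\lambda^{-2d},\qquad \mathbb E_x\int_0^\theta e^{-\delta t}dA_t\ge\frac1C .\quad ◀$$

*Proof.* (i) The route taken up to time $t$ is not cheapest. A cheapest route has at most $D-1$ switches, so some initial segment of at most $D$ switches is not cheapest. Suppose it ends at $j$. Its slacks at the point $z$ add up to its cost plus $v(z,i)-v(z,j)$, which is at least $c_0$. Before $\theta$, moving the evaluation points changes this sum by at most $c_0/2$.

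(ii) The slacks are uniformly continuous. Choose $r_1\le1$ so that they vary by less than $c_0/(2D)$ over distance $r_1$. Let $T$ be the hitting time of $\{|z|\le r_0\}$, and let $T'$ be the next exit time from the ball of radius $r_1$ about $Z_T$. Then $\theta\ge T'$, and $\chi(Z)=1$ on $[T,T']$. The coefficients are bounded on $B$, so $\mathbb P(T'-T\le t\mid\mathcal F_T)\le Ct^{2d}$. Ellipticity gives $\mathbb E_xe^{-\delta T}\ge1/C$. Both estimates follow. ∎

### 2.3 The Switching Operator

For $\lambda\ge0$ and bounded Borel $g$ on $E$, define under $\alpha^*$
$$P_\lambda g(x)=\mathbb E_x\big[e^{-\delta\tau_1-\lambda A_{\tau_1}}g(Z_{\tau_1},i_1)\big],\qquad M_\lambda g(x)=\mathbb E_x\int_0^{\tau_1}e^{-\delta t-\lambda A_t}g(X_t)\,dA_t .$$
We call $P=P_0$ the *switching operator*, and note that $q_n=P^n1$. Unmarked norms are supremum norms. The Markov property, Lemma 2.3, and (2) with Hölder's inequality give
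$$P=P_\lambda+\lambda M_\lambda P,\qquad\|\lambda M_\lambda\|\le1,\qquad\|P_\lambda^D\|\le\varepsilon(\lambda),\qquad\|M_\lambda g\|\le C\|g\|_{L^d(m)} .\tag{3}$$

**Lemma 2.4 (Spectrum of the switching operator).**

(i) On the bounded Borel functions, $(I-sP)^{-1}$ is meromorphic in $s\in\mathbb C$.

(ii) For each $x\in E$, either $q_n(x)^{1/n}\to0$, in which case we set $\rho(x)=0$, or $q_n(x)\asymp n^k\rho^n$ for an eigenvalue $\rho=\rho(x)\in(0,1)$ of $P$ and an integer $k=k(x)\ge0$.

(iii) In the second case put
$$a_n=(n+D+1)^k\rho^n\quad(n\ge-D),\qquad E'=\{y\in E:q_n(y)=O(a_n)\}.$$
For $y\in E'$, the measures $P_\lambda(y,\cdot)$ and $M_\lambda(y,\cdot)$ are carried by $E'$. The restriction $P'$ of $P$ to $E'$ satisfies $\|P'^n\|\le Ca_n$ and has spectral radius $\rho$. For some integer $p$, each of its spectral values of modulus $\rho$ is $\rho$ times a $p$th root of unity. ◀

*Proof.* (i) We first show that $M_\lambda QM_\lambda$ is compact for every bounded complex kernel $Q$. A bounded sequence $g_j$ has a subsequence converging weak\* in $L^\infty(m)$. Since $M_\lambda(x,\cdot)\ll m$, the functions $M_\lambda g_j$ then converge boundedly and pointwise. So do the functions $QM_\lambda g_j$, which therefore converge in $L^d(m)$. The last bound in (3) gives compactness.

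By (3),
$$I-sP=(I-sP_\lambda)(I-V(s)),\qquad V(s)=s\lambda(I-sP_\lambda)^{-1}M_\lambda P .$$
On $|s|<\varepsilon(\lambda)^{-1/D}$, the family $V(s)^2$ is analytic and compact, and it vanishes at $0$. By the analytic Fredholm theorem (Steinberg (1968)), $(I-V)^{-1}=(I+V)(I-V^2)^{-1}$ is meromorphic there. Now let $\lambda\to\infty$.

(ii) By (i), for each $\epsilon>0$ the function $q_n$ is a finite sum of terms $n^l\mu^ng_{\mu,l}$, plus a remainder of norm $O(\epsilon^n)$. Here each $\mu$ is a nonzero eigenvalue and each $g_{\mu,l}$ is bounded. If all coefficients vanish at $x$, we are in the first case.

Otherwise let $n^k\rho^n$ be the largest order present at $x$. Then $q_n(x)/(n^k\rho^n)=t_n+o(1)$, where $t_n$ is a nontrivial combination of finitely many sequences $\omega^n$ with $|\omega|=1$. Invertibility of the Vandermonde matrix gives $\max_{0\le j\le C}|t_{n+j}|\ge1/C$. Since $q_n(x)$ is nonincreasing, $q_n(x)\asymp n^k\rho^n$. We have $\rho<1$ because $q_n(x)\to0$. By Pringsheim's theorem, $1/\rho$ is a pole, so $\rho$ is an eigenvalue.

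(iii) On $E'$ all terms of order larger than $a_n$ vanish, so $\sup_{E'}q_n\le Ca_n$. Off $E'$, part (ii) gives $q_n/a_n\to\infty$. Since $q_{n+1}=Pq_n$ and $q_n\ge M_1q_n$, Fatou's lemma shows that $P$ and $M_1$ do not leave $E'$. The other kernels are equivalent to these.

It follows that $\|P'^n\|=\sup_{E'}q_n$, so $P'$ has spectral radius $\rho$. Its resolvent is a restriction of that of $P$, and hence is meromorphic off $0$.

We now use Lotz's theorem (Schaefer (1974), Theorem V.4.9 and its corollary). It states that if the spectral radius $\rho$ of a positive operator on a Banach lattice is a pole of the resolvent, and $\rho\omega$ is a spectral value with $|\omega|=1$, then so is every $\rho\omega^j$. Only finitely many poles lie on the circle, so each such $\omega$ is a root of unity. ∎

The equation $P\phi=\rho\phi$ is the probabilistic form of a linear eigenvalue problem on fixed regions. It says that $(\delta-\mathcal L_i)\phi(\cdot,i)=0$ on $\mathcal C^i$, and that $\rho^{\ell(i,j)}\phi(z,i)=\phi(z,j)$ wherever $\alpha^*$ passes simultaneously from $i$ to $j$.

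## 3 Asymptotic Expansion of the Value Function

### 3.1 Stability of the Occupation Measure

For a bounded sequence $u=(u_n)_{n\in\mathbb Z}$ of Borel functions on $E$, put
$$(R^\alpha_\lambda u)_n(x)=\mathbb E_x\int_0^\infty e^{-\delta t-\lambda A_t}\,u_{n-N_t}(X_t)\,dA_t .$$
A single function $g$ is treated as a constant sequence. For $\alpha=\alpha^*$ we omit the superscript. The Markov property then gives
$$(R_\lambda u)_n=\sum_{l\ge0}P_\lambda^lM_\lambda u_{n-l},\qquad R_\lambda-R_\Lambda=(\Lambda-\lambda)R_\lambda R_\Lambda .\tag{4}$$

From now on a strategy may depend measurably on the initial state. We write $J(\alpha)$ and $\mathcal R(\alpha)$ for averages with respect to $m$.

**Assumption 3.1 (Stability).** There are $C$ and $\beta\in(0,1]$ such that, for every strategy $\alpha$ and every bounded Borel $g$ on $E$,
$$\Big|\int(R_0^\alpha g-R_0g)\,dm\Big|\le C\,\mathcal R(\alpha)^\beta\,\|g\| .\quad ◀$$

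This condition concerns only the unrestricted problem. We assume it for the rest of Section 3.

Let $T_a=\inf\{t:A_t>a\}$. We shall average over $a$ with density $\lambda e^{-\lambda a}$. This turns $\mathbb E_x\int_0^{T_a}e^{-\delta t}u_{n-N_t}(X_t)\,dA_t$ into $(R^\alpha_\lambda u)_n(x)$, and $\mathbb E_x[e^{-\delta T_a}u_{n-N_{T_a}}(X_{T_a})]$ into $\lambda(R^\alpha_\lambda u)_n(x)$.

**Lemma 3.1 (Stability over a short time).** Uniformly in $\lambda>0$,
$$\Big|\int(R_\lambda^\alpha g-R_\lambda g)\,dm\Big|\le C\,\mathcal R(\alpha)^\beta\,\|g\| .\quad ◀$$

*Proof.* Let $\alpha_a$ follow $\alpha$ until $T_a$ and $\alpha^*$ afterwards. Its regret is at most that of $\alpha$. Put $\tilde g=g-\lambda R_\lambda g$. Then $\|\tilde g\|\le2\|g\|$, and $\tilde g+\lambda R_0\tilde g=g$ by (4). The average over $a$ of $R_0^{\alpha_a}\tilde g$ is
$$R_\lambda^\alpha(\tilde g+\lambda R_0\tilde g)=R_\lambda^\alpha g .$$
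Also $R_0\tilde g=R_\lambda g$. Apply Assumption 3.1 to $\alpha_a$ and $\tilde g$, and average. ∎

### 3.2 Linearization of the Recursion

We treat the hard limit on switches together with a small penalty for exceeding it. Put
$$\iota_n=\mathbf 1_{\{-D\le n<0\}},\qquad \bar q=R_0\iota .$$
By Lemma 2.3, $\bar q_{-1}=\mathbb E\int_0^{\tau_D}e^{-\delta t}dA_t$ lies between two positive constants. Therefore
$$\bar q_n=P^{n+1}\bar q_{-1},\qquad q_{n+1}/C\le\bar q_n\le Cq_{n+1}\qquad(n\ge0).\tag{5}$$
Fix $\kappa_0$ such that $\kappa_0\inf_E\bar q_{-1}>\sup_Ee_0$.

**Definition 3.1 ($\kappa$-loss).** Let $0<\kappa\le\kappa_0$. A bounded sequence $u\ge0$ is a *$\kappa$-loss* if it has the following two properties.

(L1) $u\le R_\lambda(\lambda u+\kappa\iota)$ for all $\lambda\ge0$.

(L2) For each $n$ there is a strategy $\alpha$ with $\mathcal R(\cdot,\alpha)\le u_n$ and $u_n\ge(R_\lambda^\alpha(\lambda u+\kappa\iota))_n$ for all $\lambda>0$. ◀

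**Lemma 3.2 (Two losses).**

(i) The sequence equal to $e_n$ for $n\ge0$ and to $\kappa_0\bar q_n$ for $n<0$ is a $\kappa_0$-loss.

(ii) The sequence $u^\kappa_n(x)=\inf_\alpha\{\mathcal R(x,\alpha)+\kappa(R_0^\alpha\iota)_n(x)\}$ is a $\kappa$-loss, and $u_n^\kappa\le e_n$ for $n\ge0$. ◀

*Proof.* We begin with (ii). The function $v-u_n^\kappa$ is the value of the switching problem with running reward $f(X_t)-\kappa\chi(Z_t)\iota_{n-N_t}$. Following $\alpha^*$ until $T_a$ and then continuing optimally gives
$$u^\kappa_n(x)\le\mathbb E_x\Big[\kappa\int_0^{T_a}e^{-\delta t}\iota_{n-N_t}\,dA_t+e^{-\delta T_a}u^\kappa_{n-N_{T_a}}(X_{T_a})\Big].\tag{6}$$
Averaging gives (L1), with $a=\infty$ for $\lambda=0$. Under the optimal rule of the penalized problem, Lemma 2.1 gives the reverse of (6), and the regret is at most $u_n^\kappa$. This is (L2). Strategies with at most $n$ switches pay no penalty, so $u_n^\kappa\le e_n$.

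(i) For $n<0$ both properties hold with $\alpha^*$. Let $n\ge0$. The optimal rule with $n$ switches gives (L2) as before.

For (L1), follow $\alpha^*$ until $T_a$ and then use the remaining switches optimally. If $\alpha^*$ calls for an $(n+1)$st switch by time $T_a$, stop switching for good. On that event the discounted loss is at most $\kappa_0e^{-\delta\tau_{n+1}}\bar q_{-1}(Z_{\tau_{n+1}},i_{n+1})$. By the strong Markov property, the expectation of this bound is exactly the contribution of that event to the right side of (6), written for the present sequence. ∎

Now fix a point with $\rho>0$, and use $a_n$ and $E'$ from Lemma 2.4. Fix $\lambda\ge1$ with $\varepsilon(\lambda)\le\rho^{3D}$, and put $\beta'=\beta/(2d+1)$.

**Lemma 3.3 (Superlinear error).** Let $u$ be a $\kappa$-loss. Then, for $n\ge-D$,
$$u_n=\kappa\bar q_n-w_n-\lambda\sum_{l=0}^{n+D}P^lM_0w_{n-l},\qquad\text{where}\quad\|w_n\|_{L^d(E')}\le C(\kappa a_n)^{1+\beta'} .\tag{7}$$
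The constant does not depend on $n$, $u$ or $\kappa$. ◀

*Proof.* Put $h=\kappa\bar q-u$ and $\eta_n=\kappa a_n$. By (L1) with parameter $0$, we have $0\le h\le\kappa\bar q$. For $\Lambda\ge\lambda$ define
$$w^\Lambda=h-\Lambda R_\Lambda h=R_\Lambda(\Lambda u+\kappa\iota)-u ,$$
where the second equality follows from (4). By (L1), $0\le w_n^\Lambda\le h_n\le C\eta_n$ on $E'$, and $w^\Lambda_n=0$ for $n<-D$. The resolvent identity also gives
$$h=w^\lambda+\lambda R_0w^\lambda,\qquad w^\lambda=w^\Lambda+(\Lambda-\lambda)R_\lambda w^\Lambda .\tag{8}$$
The first formula is the identity in (7), with $w=w^\lambda$. It remains to prove the bound.

*Step 1: removing the number of switches.* Put $\tilde u=u+\kappa\iota/\Lambda$. On $E'$ we have $\tilde u_{n-l}\le C\eta_n\rho^{-l}$ for all $l\ge0$. Fix $n$ and an initial regime $i$, and define
$$g(y,j)=\mathbf 1_{E'}(y,j)\,\tilde u_{n-\ell(i,j)}(y,j),\qquad\text{so that}\quad\|g\|\le C\eta_n .$$

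Let $x=(z,i)\in E'$. Under $\alpha^*$, the state lies in $E'$ for $dA$-almost every $t$, and $N_t=\ell(i,\xi_t)$ for $t<\theta$. For the later times, separate $N_t<D$ from $N_t\ge D$ and use (3):
$$\Lambda\,\mathbb E_x\int_\theta^\infty e^{-\delta t-\Lambda A_t}\rho^{-N_t}dA_t\le\rho^{-D}\varepsilon(\Lambda)+\sum_{l\ge D}\rho^{-l}\varepsilon(\Lambda)^{\lfloor l/D\rfloor}\le C\varepsilon(\Lambda).$$
Consequently,
$$\Lambda(R_\Lambda\tilde u)_n(x)\le\Lambda R_\Lambda g(x)+C\eta_n\varepsilon(\Lambda).\tag{9}$$

Now take $\alpha$ from (L2). By Lemma 2.3 and (1),
$$\Lambda\,\mathbb E_x\int_0^\infty e^{-\delta t-\Lambda A_t}\mathbf 1_{\{N_t\ne\ell(i,\xi_t)\}}dA_t\le\varepsilon(\Lambda)+\frac2{c_0}\mathcal R(x,\alpha)\le\varepsilon(\Lambda)+C\eta_n .$$
Since $\tilde u\ge0$ everywhere, (L2) yields
$$u_n(x)\ge\Lambda R^\alpha_\Lambda g(x)-C\eta_n\big(\varepsilon(\Lambda)+\eta_n\big).\tag{10}$$

*Step 2: using stability.* Subtract (10) from (9), and integrate over the points of $E'$ with regime $i$. Apply Lemma 3.1 to the strategy that uses $\alpha$ from these points and $\alpha^*$ from all others. Its regret is at most $C\eta_n$. Summing over $i$, we obtain
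$$\int_{E'}w_n^\Lambda\,dm\le C\eta_n\big(\Lambda\eta_n^\beta+\Lambda^{-2d}\big).$$
Because $0\le w_n^\Lambda\le C\eta_n$ on $E'$, this implies
$$\|w_n^\Lambda\|_{L^d(E')}\le C\eta_n\big(\Lambda\eta_n^\beta+\Lambda^{-2d}\big)^{1/d}.\tag{11}$$

*Step 3: returning to the fixed rate $\lambda$.* Insert (4) into the second formula of (8). The kernels do not leave $E'$, and $\|P_\lambda^l\|\le C\rho^{3l}$. The right side of (11) at level $n-l$ is at most $\rho^{-2l}$ times its value at level $n$. The last bound in (3) therefore gives
$$\|w_n^\lambda\|_{L^d(E')}\le C\Lambda\,\eta_n\big(\Lambda\eta_n^\beta+\Lambda^{-2d}\big)^{1/d}.$$
If $\eta_n^{-\beta'}\ge\lambda$, choose $\Lambda=\eta_n^{-\beta'}$, which gives $C\eta_n^{1+\beta'}$. Otherwise $\eta_n$ is bounded below, and $w_n^\lambda\le C\eta_n$ suffices. ∎

### 3.3 The Expansion

**Theorem 3.1 (Exact asymptotics in the number of switches).** Let Assumptions 2.1–2.3 and 3.1 hold. Let $x=(z,i)$ with $z\in\mathcal C^i$ interior to $B$, and take $\rho,k,p$ from Lemma 2.4.

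(i) If $\rho=0$, then $v(x)-v_n(x)=O(\epsilon^n)$ for every $\epsilon>0$.

(ii) If $\rho>0$, there are $\rho_1<\rho$ and polynomials $\Pi_0,\dots,\Pi_{p-1}$, each of degree exactly $k$ with positive leading coefficient, such that
$$v(x)-v_n(x)=\rho^n\,\Pi_{n\bmod p}(n)+O(\rho_1^n).\tag{12}$$
In particular, $v(x)-v_n(x)\asymp q_n(x)$. ◀

*Proof.* Lemma 3.2(i) and (5) give $e_n\le Cq_{n+1}$. This proves (i), and gives $e_n(x)\le Ca_n$ in case (ii).

Let $\rho>0$. Choose a ball $O$ about $z$ whose closed double lies in $\mathcal C^i\cap B$. On the double, $q_n(\cdot,i)$ is a nonnegative solution of $(\delta-\mathcal L_i)\phi=0$ for $n\ge1$. So is $e_n(\cdot,i)$ for large $n$, because once $e_n$ is smaller than all the slacks there, the restricted problem also continues. Harnack's inequality gives $q_n(\cdot,i)\asymp a_n$ uniformly on $O$. In particular, $O\times\{i\}\subset E'$.

*Lower bound.* Apply (7) to $u^\kappa$. We have $\|P'^l\|\le Ca_l$ and
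$$\sum_{l=0}^{n+D}a_l\,a_{n-l}^{1+\beta'}\le Ca_n\sum_{j\ge-D}\rho^{-j}a_j^{1+\beta'}\le Ca_n .$$
Together with (3) and (5), this gives
$$\int_Oe_n(y,i)\,dy\ge\int_Ou_n^\kappa(y,i)\,dy\ge\kappa a_n\Big(\frac1C-C\kappa^{\beta'}\Big).$$
Fix $\kappa$ small. Harnack's inequality now yields $e_n(x)\ge a_n/C$ for large $n$.

*Expansion.* Solutions of $(\delta-\mathcal L_i)\phi=0$ on $O$ satisfy $|\phi(z)|\le C\|\phi\|_{L^1(O)}$. By the Hahn–Banach theorem, there is a bounded $\psi$ with $\phi(z)=\int_O\psi\phi$ for all integrable solutions.

Apply (7) to the loss of Lemma 3.2(i), and integrate against $\psi$ in regime $i$. For large $n$ the left side becomes $e_n(x)$. Multiply by $s^{n+D}$ and sum over $n\ge-D$. The series $\hat w(s)=\sum_ns^{n+D}w_n$ is analytic for $|s|<\rho^{-1-\beta'}$, with values in $L^d(E')$. Up to a polynomial, $\sum_{n\ge0}s^{n+D}e_n(x)$ equals
$$\int_O\psi\,\Big[(I-sP')^{-1}\big(\kappa_0s^D\bar q_0-\lambda M_0\hat w(s)\big)-\hat w(s)\Big](y,i)\,dy .$$
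By Lemma 2.4, this function is meromorphic on a disc of radius slightly greater than $1/\rho$, with poles only at $1/\rho$ times $p$th roots of unity. Subtracting the principal parts and using Cauchy's estimate gives (12) for some polynomials. The bound $e_n(x)\asymp a_n$ determines their degree and the sign of their leading coefficients. ∎

**Remark 3.1 (Consequences).** In case (ii), stopping $\alpha^*$ after $n$ switches loses at most a constant multiple of the least possible loss, for large $n$. The error can also be read from the iterates, since at $x$
$$\frac{v_{n+2p}-v_{n+p}}{v_{n+p}-v_n}\to\rho^p,\qquad v-v_n\sim\frac{v_{n+p}-v_n}{1-\rho^p}.\quad ◀$$

### 3.4 Free Boundaries in Dimension One

Let $d=1$, and let $z^*$ be a finite right endpoint of a component of $\mathcal C^i$. Left endpoints are treated symmetrically. Let $i=j_0\to\dots\to j_L=j$ be the simultaneous switches of $\alpha^*$ at $z^*$, so that $z^*\in\mathcal C^j$. Put $\varphi_l=v(\cdot,j)-c(j_l,j)$.

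We call $z^*$ *regular* if, for each $l<L$:

- exactly one slack out of $j_l$ vanishes at $z^*$;
- $(\delta-\mathcal L_{j_l})\varphi_l>f(\cdot,j_l)$ at $z^*$;
- $v(\cdot,j_l)=\varphi_l$ on a neighborhood of $z^*$ if $l\ge1$, and on a right neighborhood if $l=0$.

**Corollary 3.1 (Dimension one).** In Theorem 3.1, let $d=1$.

(i) If $\rho=0$, then $v_n(x)=v(x)$ for all large $n$.

(ii) Let $\rho>0$ and let $f$ be locally Lipschitz. Suppose that the component of $\mathcal C^i$ containing $z$ has a regular endpoint $z^*$. Then the corresponding endpoint $z_n$ in the problem with $n$ switches satisfies
$$z_n=z^*+\rho^n\,\Xi_n(n)+O(\rho_2^n),\qquad\rho_2<\rho ,$$
where $(\Xi_n)$ is a periodic sequence of polynomials of degree at most $k$, possibly zero. ◀

*Proof.* (i) Each $P(y,\cdot)$ consists of at most two atoms. If $q_n(x)>0$ for all $n$, there are arbitrarily long chains of atoms starting from $x$. By Lemma 2.3, among any $D$ consecutive steps, one exits a continuation component of length at least $r_1/D$. There are finitely many such components, so some atom repeats. This gives a cycle of positive weight, and hence $\rho>0$. Thus $\rho=0$ forces $q_n(x)=0$, and so $e_n(x)=0$, for large $n$.

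(ii) Near $z^*$, the function $e_{n-L}(\cdot,j)$ solves a homogeneous linear equation and tends to zero in $C^2$. Put
$$G_l=v_{n-l}(\cdot,j_l)-\varphi_l+e_{n-L}(\cdot,j),$$
so that $G_L=0$. Suppose that $G_{l+1}=0$ near $z^*$ for large $n$. Then $G_l$ is the only slack out of $j_l$ that can vanish there. Where $G_l>0$, we have $(\mathcal L_{j_l}-\delta)G_l\ge1/C$. By the maximum principle, $G_l(y)>0$ implies $\max_{|y'-y|\le\epsilon}G_l(y')\ge\epsilon^2/C$ for small $\epsilon$.

For $l\ge1$ we have $G_l\to0$ uniformly near $z^*$, so $G_l=0$ on a smaller neighborhood. For $l=0$ the same argument applies to the right of $z^*$. Compact subsets of $\mathcal C^i$ eventually lie in the restricted continuation region, so $z_n\to z^*$.

Let $\tilde v$ and $\tilde e_n$ continue $v(\cdot,i)$ and $e_n(\cdot,i)$ from a neighborhood of $z$ as solutions of their linear equations. Smooth pasting at $z_n$ (Pham (2009), Suzuki (2025)) reads
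$$(\tilde v-\varphi_0)'(z_n)=\big(\tilde e_n-e_{n-L}(\cdot,j)\big)'(z_n).$$
At $z^*$, the function $\tilde v-\varphi_0$ has zero first derivative and positive second derivative. Also $(z^*,j)\in E'$, so both functions on the right are $O(a_n)$ in $C^2$. Therefore
$$z_n-z^*=\frac{\big(\tilde e_n-e_{n-L}(\cdot,j)\big)'(z^*)}{(\tilde v-\varphi_0)''(z^*)}+O(a_n^2).$$
Each derivative in the numerator is a fixed linear combination of values at two points of a continuation region. Theorem 3.1 applies to these values. ∎

## 4 Genericity of the Stability Condition

**Lemma 4.1 (Quadratic growth).** Let $\Phi(t)=\sup_\alpha\{J(\alpha)+tF(\alpha)\}$, and suppose that $\Phi(t)\le\Phi(0)+t\Phi'(0)+Lt^2$ for $|t|\le t_0$. If $\alpha^*$ is optimal at $t=0$ and $\mathcal R(\alpha)\le1$, then
$$|F(\alpha)-F(\alpha^*)|\le(t_0^{-1}+Lt_0)\sqrt{\mathcal R(\alpha)} .\quad ◀$$

*Proof.* We have $\Phi(t)\ge\Phi(0)-\mathcal R(\alpha)+tF(\alpha)$. Hence $|F(\alpha)-\Phi'(0)|\le\mathcal R(\alpha)/t+Lt$ for $0<t\le t_0$. In particular $F(\alpha^*)=\Phi'(0)$. Take $t=t_0\sqrt{\mathcal R(\alpha)}$. ∎

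To define the perturbations, fix a smooth compactly supported $\zeta:\mathbb R^d\to[0,1]$ equal to $1$ within distance $1$ of $B$, and an open cube containing its support. Let $\psi_1,\psi_2,\dots$ list, by increasing frequency, the products of $\zeta$, the indicator of one regime, and a sine or cosine from the Fourier basis of the cube.

Take $s>1$ and $\epsilon>0$ with $\epsilon\sum_jj^{-s}\le1$. For independent $\omega_j$, uniform on $[-1,1]$, put
$$f^\omega=f+\epsilon\sum_{j\ge1}j^{-s}\omega_j\psi_j .$$
For any given finite $r$, a suitable choice of $s$ and $\epsilon$ makes this perturbation arbitrarily small in $C^r$.

We say that the regimes are *ordered positions* if $\mathbb I$ is an interval of integers, $\mathcal A(i)=\{i\pm1\}\cap\mathbb I$, and the dynamics do not depend on the regime.

**Theorem 4.1 (Generic stability).** Under Assumptions 2.1–2.3, Assumption 3.1 holds in each of the following cases.

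(a) The reward is $f^\omega$, for almost every $\omega$.

(b) The regimes are ordered positions, each upward switch costs $K^+$ and each downward switch costs $K^-$, for almost every $(K^+,K^-)$.

(c) The regimes are ordered positions, $f(z,\cdot)$ is concave for each $z$, and each switch costs $K$, for almost every $K$.

In (b) and (c), the exceptional set can be chosen independently of $B$. ◀

*Proof.* It suffices to treat strategies with $\eta=\mathcal R(\alpha)\le1$. Since the costs are positive, these satisfy $\mathbb E_m\sum_ke^{-\delta\tau_k}\le C$.

(a) Write $\Gamma^\alpha(g)=\mathbb E_m\int_0^\infty e^{-\delta t}g(X_t)\,dt$. Fix $j$ and all coefficients other than that of $\psi_j$. As a function of the remaining coefficient, $\int v\,dm$ is convex, with slope bounded by $1/\delta$. Its second derivative is thus a measure of mass at most $2/\delta$.

Let $L_j$ be the Hardy–Littlewood maximal function of this measure at the point $\epsilon j^{-s}\omega_j$. The weak type inequality gives $\mathbb P(L_j>y)\le Cj^s/y$. By the Borel–Cantelli lemma, almost surely $L_j\le C_\omega j^{s+2}$ for all $j$. Fix such an $\omega$. The hypothesis of Lemma 4.1 holds with $L=L_j$ and $t_0=1$, so
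$$|\Gamma^\alpha(\psi_j)-\Gamma^{\alpha^*}(\psi_j)|\le Cj^{s+2}\sqrt\eta .\tag{13}$$

Let $g$ be Borel, supported in $E$, with $\|g\|\le1$. For $0<h\le1$, let $g_h(\cdot,i)$ be the image of $g(\cdot,i)$ under the time-$h$ transition operator of regime $i$. The controlled process agrees with the diffusion of its current regime until the next switch. Hence
$$|\mathbb E_mg(X_{t+h})-\mathbb E_mg_h(X_t)|\le2\,\mathbb P_m(N_{t+h}>N_t).$$
Integrating against $e^{-\delta t}dt$ gives $|\Gamma^\alpha(g)-\Gamma^\alpha(g_h)|\le Ch$.

The probability of crossing the unit shell around $B$ within time $h$ is at most $Ch$, so $\|g_h-\zeta^2g_h\|\le Ch$. By (2), $\zeta g_h$ has Lipschitz constant at most $Ch^{-1/2}$. Its Fejér mean of degree $S$ approximates it within $C(hS)^{-1/2}$. After multiplication by $\zeta$, this mean is a combination of the first $CS^d$ functions $\psi_j$, with bounded coefficients. By (13),
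$$|\Gamma^\alpha(g)-\Gamma^{\alpha^*}(g)|\le C\big(h+(hS)^{-1/2}+S^{d(s+3)}\sqrt\eta\big).$$
Take $h=S^{-1/3}$, and let $S$ be the integer part of a small negative power of $\eta$. The right side is then at most $C\eta^\beta$ for some $\beta>0$. Replacing $g$ by $\chi g$ gives Assumption 3.1.

In (b) and (c) the process $Z$ does not depend on the strategy, so it suffices to prove
$$\mathbb E_m\int_0^\infty e^{-\delta t}|\xi_t-\xi_t^*|\,dt\le C\sqrt\eta .\tag{14}$$

(b) The function $\int v\,dm$ is convex in $(K^+,K^-)$. By Alexandrov's theorem it has a second-order expansion at almost every point. At such a point, Lemma 4.1 applies in the direction $(-1,1)$, with
$$F(\alpha)=\mathbb E_m\sum_ke^{-\delta\tau_k}(i_k-i_{k-1})=\delta\,\mathbb E_m\int_0^\infty e^{-\delta t}\xi_t\,dt-\mathbb E_mi_0 .$$
We use the lattice argument of Topkis (1978). The positions $\xi\vee\xi^*$ and $\xi\wedge\xi^*$ together earn the same rewards as $\xi$ and $\xi^*$. They pay no more, because the cost of a jump is convex in its signed size. So each has regret at most $\eta$. Their values of $F$ differ by $\delta$ times the left side of (14), which proves (14).

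(c) We use the decomposition into layers of Guo and Tomecek (2008). Write $\mathbb I=\{0,\dots,D-1\}$. Layer $l$ is the two-regime problem with cost $K$ and rewards $0$ and $f(\cdot,l)-f(\cdot,l-1)$. A strategy defines the layer strategies $\mathbf 1_{\{\xi\ge l\}}$, and $J$ is a fixed term plus the sum of their gains. Conversely, by concavity, the sum of arbitrary layer strategies earns at least that total. Hence the values add, and $\eta$ is the sum of the layer regrets.

The averaged value of each layer is convex in $K$. So, for almost every $K$, Lemma 4.1 applies to the layer with
$$F=\mathbb E_m\sum_ke^{-\delta\tau_k}=\delta\,\mathbb E_m\int_0^\infty e^{-\delta t}N_t\,dt .$$
Within one layer, consider the strategies with switching times $\tau_k\wedge\tau_k^*$ and $\tau_k\vee\tau_k^*$. Their counts are $N\vee N^*$ and $N\wedge N^*$. The count and the initial regime determine the current regime, so together they gain exactly as much as the original pair. Each therefore has regret at most $\eta$, and
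$$\mathbb E_m\int_0^\infty e^{-\delta t}|N_t-N_t^*|\,dt\le C\sqrt\eta .$$
Summing over the layers gives (14). Finally, there are only countably many admissible balls $B$. ∎

**Proposition 4.1 (Stability cannot be dropped).** There is a two-regime problem for one-dimensional Brownian motion, with smooth rewards and satisfying Assumptions 2.1–2.3, in which $q_n(x)\asymp\rho^n$ but $e_n(x)=O(n^{-2/3}\rho^n)$ at a point $x$ of the continuation region. ◀

*Proof.* Take $\delta=1/2$, $K=1$ and regimes $\pm$. Let $w$ be smooth and odd, with $|w|<1$ on $(-1,1)$ and $w=1$ on $[1,\infty)$. Let $\mu(z)=(z-1)e^{-1/(z-1)}$ for $z>1$, and $\mu(z)=0$ otherwise. Put
$$f(z,-)=-\mu(z),\qquad f(z,+)=(\delta-\mathcal L)w(z)-\mu(-z).$$
The functions $v(\cdot,-)=0$ and $v(\cdot,+)=w$ solve the variational inequalities classically, so they are the values. The optimal rule switches at $\pm1$, and $q_n(0,\pm)=e^{1-2n}$.

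Since $f(\cdot,+)-f(\cdot,-)$ is odd, $e_n(0,+)=e_n(0,-)=:\epsilon_n$. From $(0,-)$, wait until $Z=1+t$, switch, wait until $Z=0$, and then continue optimally. For $0<t\le1$ this gives
$$\epsilon_n\le2e^{-1/t}+e^{-2-2t}\epsilon_{n-1}.$$
With $t=1/(3n)$, the numbers $y_n=e^{2n}\epsilon_n$ satisfy $y_n\le2e^{-n}+e^{-2/(3n)}y_{n-1}$. Thus $y_n=O(n^{-2/3})$. ∎

## 5 Application to the Example in Suzuki (2025)

### 5.1 The Model and Its Unrestricted Strategy

The positions are $-1,0,1$, and each unit change costs $K$. The normalized spread and the reward are
$$dZ_t=-\vartheta Z_t\,dt+\sqrt\vartheta\,dW_t,\qquad f(z,i)=-\mu_1iz-\mu_2|i|z^2 ,$$
where $\vartheta,\mu_1>0$, and $\mu_2\ge0$ measures risk aversion. Assumptions 2.1–2.3 hold, and $f(z,\cdot)$ is concave. By Theorem 4.1(c), Theorem 3.1 applies for almost every $K$, at every point of the continuation regions. Fix such a $K$.

Put $g(z)=\mu_1z-\mu_2z^2$ and $w=v(\cdot,-1)-v(\cdot,0)$. By the layer decomposition, $w$ is the $C^1$ solution of the double obstacle problem with source $g$ and obstacles $\pm K$. A short position is opened on $\{w=K\}\subset\{g\ge\delta K\}$ and closed on $\{w=-K\}\subset\{g\le-\delta K\}$. The long position is the mirror image.

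Let $\mu_2>0$. If $\{w=K\}$ is empty, then $v_n=v$ for all $n\ge1$. Otherwise, as in Suzuki (2021), the maximum principle on each reference interval, together with Lemma 2.2, gives
$$\{w=K\}=[y_2,y_3],\qquad\{w=-K\}=(-\infty,y_1]\cup[y_4,\infty),\qquad y_1<0<y_2\le y_3<y_4 .$$

We have $y_2<y_3$, since otherwise never opening a position would also be optimal, contrary to stability. From $g(z)+g(-z)\le0$, comparison gives $w(z)+w(-z)\le0$, so $y_1\ge-y_2$. Hopf's lemma applied to $w(z)+w(-z)$ makes this inequality strict. Applied to $K\pm w$, it gives $|g|>\delta K$ at all four thresholds. Thus all the thresholds are regular.

### 5.2 Calculation of the Rate

Let $H=H_{-\delta/\vartheta}$ be the Hermite function, which is the positive decreasing solution of $(\delta-\mathcal L)H=0$.

After finitely many switches, the states reached at switching times are $(y_2,-1)$, $(y_3,-1)$, $(y_1,0)$, $(y_4,0)$ and their mirror images. The nonzero spectrum of $P$ is therefore that of a matrix on these eight states. This matrix is irreducible with period $2$, so $k=0$ and $p=2$.

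A short position is held until $Z$ leaves $(y_1,y_4)$. From $y_1$ the next position is opened at $\pm y_2$, and from $y_4$ it is opened at $y_3$. Identifying mirror images, we find that $\rho^2$ is the largest eigenvalue of
$$\begin{pmatrix}H(y_2)&H(-y_2)\\H(y_3)&H(-y_3)\end{pmatrix}
\begin{pmatrix}H(y_1)&H(-y_1)\\H(y_4)&H(-y_4)\end{pmatrix}^{-1}
\begin{pmatrix}\dfrac{H(y_1)+H(-y_1)}{H(y_2)+H(-y_2)}&0\\0&\dfrac{H(y_4)}{H(y_3)}\end{pmatrix}.$$
At every point of the continuation regions,
$$v(x)-v_n(x)=C_{n\bmod2}(x)\,\rho^n+O(\rho_1^n),\qquad C_0(x),\,C_1(x)>0 .$$
By Corollary 3.1, the corresponding free boundaries of the problem with $n$ switches converge to the thresholds with error $O(\rho^n)$.

If $\mu_2=0$, then $w$ is odd and $\{w=K\}=[y_2,\infty)$. The position is reversed by two simultaneous switches at $\pm y_2$, so the free boundaries of successive regimes coincide. Theorem 3.1 still applies, with $k=0$, $p=4$ and
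$$\rho=\big(H(y_2)/H(-y_2)\big)^{1/2}.$$

## 6 Conclusion

For generic switching problems satisfying Assumptions 2.1–2.3, the loss caused by a limit of $n$ switches is governed by a linear eigenvalue problem on the continuation regions of the unrestricted problem. When the relevant eigenvalue is positive, the loss has the expansion (12). This holds in every dimension, with simultaneous switches, and with dynamics that may depend on the regime inside a bounded set.

The proof shows that the leading coefficients are positive, but does not give them in closed form. Assumption 2.3 excludes models in which switching continues arbitrarily far from the origin. For $d\ge2$ we do not know whether $\rho=0$ forces $v_n(x)=v(x)$ for large $n$.
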